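# Rediscovery in Society

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who drops an arm of a bandit does not notice if the arm later improves. This paper asks whether a society notices. A continuum of forward-looking players with a common prior choose between a safe arm and a risky arm. The risky arm has some initial users but is known to be bad. It turns permanently good at an unobserved date whose hazard rate $\varepsilon$ is small, and constant or slowly declining. In each period a player sees the actions of $N\ge1$ random others. We assume that the good arm has an outcome that the bad arm cannot produce, and that choices have some inertia, however slight. Two results hold in every equilibrium. First, experimentation never dies out: after an initial phase, the fraction of players on the bad arm equals $\varepsilon$ up to powers of $\log(1/\varepsilon)$. Second, society adopts the improved arm with delay $O(\log(1/\varepsilon))$. With a constant hazard rate, the expected number of mistakes is within a constant factor of the minimum over all strategy profiles. Without observation, or without inertia, it is at least of order $1/\varepsilon$.

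JEL Classification: C73, D82, D83.

Key words: Social Learning, Strategic Experimentation, Changing State, Quickest Detection.

## 1 Introduction

An arm of a bandit reveals its quality only to someone who uses it. A decision maker who gives up on an arm cuts herself off from the evidence that could bring her back, and she may keep an inferior alternative forever (Rothschild, 1974). Camargo (2014) shows that a large society escapes this Rothschild effect when its members see one another's actions and their priors are diverse enough. Some optimists stay with the best arm, and the others end up following them.

That argument needs the best arm to be best from the start. Suppose instead that a product is rightly rejected and that its defect is quietly repaired much later. By then the optimists have been proved wrong and have left. Somebody must keep trying the product if the repair is to be noticed. Yet a blind trial is almost sure to fail, and its benefit goes mostly to others. We ask whether selfish players supply such trials, and how soon the repair is found.

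We keep Camargo's continuum of anonymous, infinitely lived players who sample each other's actions. There is one safe arm and one risky arm. The risky arm starts out bad, and everyone knows it. It becomes permanently good at an unobserved date, which may never come. The hazard rate of this date in period $t$ is $\varepsilon_t$, which is small, and constant or slowly declining. The prior is common.

We make two further assumptions. A good arm can produce a *breakthrough*, an outcome that is impossible when the arm is bad. There is also inertia: some players begin on the risky arm, and in each period a player must repeat her last action with a fixed probability $\alpha>0$. Inertia alone leaves only an exponentially vanishing fraction on the risky arm. No player ever switches to it by mistake or by taste.

Our first result is that experimentation sustains itself. In every equilibrium, after an initial phase and for as long as the arm stays bad, the fraction who use it in period $t$ equals $\varepsilon_t$ up to powers of $\log(1/\varepsilon_t)$. When the arm has too few users, seeing one is strong evidence that an improvement is spreading, so the observer tries the arm. Her trial is then seen by others. These false alarms keep the arm in use.

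Our second result is that an improvement at date $s$ is adopted with expected delay $O(\log(1/\varepsilon_s))$, again in every equilibrium. With a constant hazard rate $\varepsilon$, a player spends $O(\log(1/\varepsilon))$ periods on the wrong arm over her whole life, in expectation. We show that no strategy profile does better by more than a constant factor. Isolated players, by contrast, need at least order $1/\varepsilon$. The gap is wider when an improvement is unlikely ever to occur. If $\varepsilon_t=(t+n)^{-2}$ with $n$ large, isolated players have infinite expected delay, while society's delay is $O(\log(s+n))$.

Aoyagi (1998), Bala and Goyal (1998), and Board and Meyer-ter-Vehn (2024) study social learning about arms of fixed quality. So do Banihashem et al. (2023) and Koh and Li (2026), whose myopic agents can fail to explore a good arm when information is public. Keller and Rady (1999) show that a single experimenter can lose track of a changing state. Moscarini et al. (1998) and Dasaratha et al. (2023) study social learning about a changing state with signals that do not depend on the action chosen. In Boursier et al. (2020), consumers learn a changing quality from reviews.

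Apart from Camargo (2014), the closest paper is Lévy et al. (2024). Their short-lived players sample past actions and can acquire a signal about a Markov state. Equilibrium typically remains inefficient even as changes become rare, although a planner can approach efficiency. Our players are long-lived, can test the state only by using the risky arm, and face a single change. We know of no earlier result in which observation of actions gives logarithmic detection delay in every equilibrium of an experimentation game.

Several ingredients are borrowed. Inertia is as in Ellison and Fudenberg (1995), and breakthroughs are as in Keller et al. (2005). Banerjee (1993) studies rational inference from the arrival of a rumor. The logarithmic benchmark is familiar from quickest detection (Shiryaev, 1963), including its version with bandit sampling (Gopalan et al., 2021). In Kremer et al. (2014) and Che and Hörner (2018), a designer induces exploration by pooling unfounded recommendations with well-founded ones. Here that pooling arises without a designer.

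Section 2 gives an example. Section 3 sets out the model and Section 4 the individual problem. Section 5 shows that an improvement spreads quickly once it is visible. Sections 6 and 7 prove the two main results. Section 8 discusses efficiency and the assumptions, Section 9 proves existence, and Section 10 concludes. The Appendix proves one lemma.

## 2 Example

This section is informal, and no proof relies on it. Let the risky arm pay $-1$ when bad and $1$ when good, and let the hazard rate be a constant $\varepsilon$. Suppose that a steady fraction $y$ uses the arm while it is bad.

Consider a player who has seen only safe actions for a long time and now sees a risky one. The arm cannot have improved long ago, since she would have noticed. But it may have improved at just the date that makes its spread visible now. That explanation has probability of order $\varepsilon$. A false alarm has probability of order $y$. Her odds on an improvement are thus of order $\varepsilon/y$.

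If $y$ is far above $\varepsilon$, nobody imitates and $y$ falls. If $y$ is far below $\varepsilon$, every observer imitates at her next opportunity. An imitator stays for $1/(1-\alpha)$ periods on average and is seen by $N$ players per period, so $y$ rises. Hence $y$ should settle at order $\varepsilon$. At that level imitation just replaces departures, so each user attracts $1-\alpha$ imitators per period.

Now let the arm improve. At first the rate of imitation is unchanged, but nobody leaves. The number of users grows by a factor $2-\alpha$ per period. It reaches order one after about $\log(1/\varepsilon)/\log(2-\alpha)$ periods.

This reasoning presumes a steady state. In an equilibrium the number of users may oscillate, and players who have seen a user may wait a long time for more news before acting together. The proofs must allow for all such behavior.

## 3 The Model

Periods are $t=1,2,\dots$, and intervals such as $[s,t)$ denote sets of periods. There is a unit mass of anonymous players with discount factor $\delta\in(0,1)$.

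The safe arm pays zero. The risky arm is bad before a date $\tau\in\{1,2,\dots\}\cup\{\infty\}$ and good from $\tau$ on. Its outcomes lie in a finite set, with distribution $g_B$ when it is bad and $g_G$ when it is good. Given $\tau$, outcomes are independent across players and periods. The expected payoffs are $r_B<0<r_G$. Players have a common prior with hazard rates $\varepsilon_t=\Pr(\tau=t\mid\tau\ge t)>0$. Write $\ell_t=\log(1/\varepsilon_t)$.

In period 1 a given fraction $y_1>0$ uses the risky arm. In each later period a player can revise her action with probability $\beta=1-\alpha$, independently of everything else. Otherwise she repeats it. We say that she *selects* an arm if she can revise and chooses that arm. She then observes her own outcome and the current actions of $N$ players drawn independently and uniformly. Each observation of the risky action is a *sighting*.

**Assumption A1.** *The set of outcomes with zero probability under $g_B$ has probability $\lambda>0$ under $g_G$.*

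**Assumption A2.** *$0<\alpha<1$ and $1\le N<\infty$.*

**Assumption A3.** *$0\le \ell_{t+1}-\ell_t\le \ell_t^{-2}$ for all $t$.*

The outcomes in A1 are the breakthroughs. The assumption covers deterministic payoffs and exponential bandits, and it leaves the other outcomes unrestricted. Assumption A3 covers constant hazard rates. It also covers $\varepsilon_t=(t+n)^{-p}$ for any $p>0$ and large $n$. By the *primitives* we mean all the data except the hazard rates.

A strategy profile assigns behavior strategies to players measurably. As in Camargo (2014), we identify population fractions with probabilities for a randomly drawn player. A profile then determines recursively the fraction $m_t(s)$ on the risky arm in period $t$ when $\tau=s$. It also determines the law $P_s$ of a random player's identity and history. An *equilibrium* is a profile in which almost every player maximizes her expected discounted payoff given these fractions.

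Write $y_t=m_t(\infty)$, and note that $m_t(s)=y_t$ for $t\le s$. The *delay* after an improvement at a finite date $s$ is
$$D(s)=\sum_{t\ge s}\bigl(1-m_t(s)\bigr).$$

## 4 The Individual Learning Problem

Let $w_t(s)=\Pr(\tau=s)/\Pr(\tau>t)=\varepsilon_s/\prod_{u=s}^t(1-\varepsilon_u)$, which is at least $\varepsilon_s$. After a history $h$ preceding her choice in period $t$, a player's odds that the arm is good are
$$O_t(h)=\sum_{s\le t}w_t(s)\,\frac{P_s(h)}{P_\infty(h)},$$
with $O_t(h)=\infty$ if $P_\infty(h)=0$. The next result adapts Lemma 1 in the 2009 version of Camargo's paper. Let
$$\kappa_0=\frac{(1-\delta)|r_B|}{2r_G},\qquad \kappa_1=\frac{|r_B|+\delta r_G}{(1-\delta)r_G}.$$

**Lemma 1.** *Let $\varepsilon_1$ be small. At a history of positive probability where she can revise, an optimizing player selects the risky arm if $O_t>\kappa_1$ and the safe arm if $O_t<\kappa_0$.*

**Proof:** Let $p$ be her probability that the arm is good. Using the risky arm forever yields at least $(pr_G+(1-p)r_B)/(1-\delta)$. Selecting the safe arm yields at most $\delta r_G/(1-\delta)$. The first is larger when $O_t>\kappa_1$.

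Using the safe arm forever yields zero. Selecting the risky arm yields at most
$$(1-p)r_B+r_G\sum_{j\ge0}\delta^j\bigl(p+(1-p)j\varepsilon_1\bigr).$$
This is negative when $O_t<\kappa_0$ and $\varepsilon_1$ is small. □

Fix an equilibrium. Call a player *informed* in period $t$ if she had a breakthrough before $t$. Summing over histories, Lemma 1 gives, for every event $E$ determined before the choice in period $t$,
$$\kappa_0\,P_\infty(E,\text{ selects risky in }t)\le\sum_{s\le t}w_t(s)\,P_s(E,\text{ uninformed and on the risky arm in }t),\tag{1}$$
$$\varepsilon_s\,P_s(E,\text{ selects safe in }t)\le\kappa_1P_\infty(E)\qquad(s\le t).\tag{2}$$

Informed players never leave the risky arm. Their mass $z_t(s)$ is nondecreasing in $t$, and for $s\le u\le t$,
$$z_{t+1}=z_t+\lambda(m_t-z_t),\qquad \lambda m_t\le z_{t+1}\le m_t,\qquad m_t\ge\lambda m_u.\tag{3}$$
Here and below we drop the argument $s$ when it is clear. Let $f_t=P_\infty(\text{selects risky in }t)$. Then
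$$y_t=\alpha y_{t-1}+f_t>0.\tag{4}$$

Let $M_t(s)=\sum_{s\le u<t}m_u(s)$ and $Y_t(s)=\sum_{s\le u<t}y_u$. Take a history $h$, preceding the choice in period $t$, in which the player is on the safe arm throughout $[s,t)$. Only her observations of others distinguish $P_s(h)$ from $P_\infty(h)$. So, if $NY_t\le1/2$,
$$(1-NM_t)\prod\frac{m_u}{y_u}\ \le\ \frac{P_s(h)}{P_\infty(h)}\ \le\ 2\prod\frac{m_u}{y_u},\tag{5}$$
where the products have one factor for each of her sightings in $[s,t)$, and $u$ is its period. A player on the risky arm in period $t$ has either used it or had a sighting in $[s,t)$, or has a history for which these products are empty. Under the same condition, therefore,
$$m_t\le(N+1)M_t+2y_t.\tag{6}$$
Relations (4) to (6) hold for every strategy profile.

## 5 Social Conformity

We first fix notation for the rest of the proof. Let
$$C_0=\frac{8\kappa_1}{\beta\lambda\kappa_0},\qquad \eta=\frac1{8C_0N^2},\qquad \sigma(s)=\min\{t:M_t(s)>\eta\}.$$
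By (3) and (4), $\sigma(s)$ is finite. It is the period in which an improvement at $s$ becomes visible. The date $s$ is *hidden* in period $t$ if $s\le t<\sigma(s)$. Our aim is to show that $\sigma(s)\le s+L_s$, where $L_s=\lceil\Lambda\ell_s\rceil$ and $\Lambda$ is a large constant.

In the proofs, $c$, $C$ and $\gamma$ are positive constants that depend only on the primitives, and not on $\Lambda$. The values of $c$ and $C$ may change from line to line. We choose $\Lambda$ after all other constants and then take $\varepsilon_1$ small. A term $o(1)$ vanishes as $\varepsilon_1\to0$, uniformly over dates, equilibria and hazard sequences.

Assumption A3 gives $\ell_{t+1}^3-\ell_t^3\le4$, so $|\ell_t-\ell_u|\le4|t-u|/\ell_t^2$. Hence, when $|t-u|\le4L_t$, the ratios $\varepsilon_u/\varepsilon_t$ and $L_u/L_t$ are $1+o(1)$. So is $w_t(u)/\varepsilon_u$ if also $u\le t$. Moreover, $w_t(s-1)/w_t(s)=1+o(1)$ for all $2\le s\le t$. We use these facts without comment.

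Let $t_0=\lceil2\ell_1/\log(1/\alpha)\rceil+1$, so that $\alpha^{t-1}\le\varepsilon_t$ for $t\ge t_0$. Take $\Lambda$ large enough that $L_1\ge8t_0$. Put $\sigma^+(s)=\max\{\sigma(s),2t_0\}$. Call period $t$ *calm* if $y_u\le\varepsilon_u^{3/4}$ for all $u\in[t_0,t)$. In a calm period, two recent sightings are almost always convincing.

**Lemma 2.** *Fix $x\in(0,1]$ and let $c_1=\beta\lambda^2/512$. If $t\ge2t_0$ is calm, $t\le s+L_s$ and $M_t(s)\ge x$, then $m_t(s)\ge c_1x^2$.*

**Proof:** Let $J$ consist of the last $\lceil(t-s)/2\rceil$ periods of $[s,t)$. All of them are at least $t_0$, and $\sum_{u\in J}m_u\ge\lambda x/2$ by (3). If $m_u\ge\lambda x/8$ for some $u\in J$, the claim follows from (3).

Otherwise $J$ splits into two parts, on each of which the $m_u$ sum to at least $\lambda x/8$. Let $E$ be the event of two or more sightings in $J$. Then $P_s(E)\ge(\lambda x/16)^2$, while $P_\infty(E)\le N^2L_s^2\varepsilon_s^{3/2}$. By (2), $P_s(E,\text{ selects safe in }t)=o(1)$. So $m_t\ge\beta(\lambda x/16)^2-o(1)\ge c_1x^2$. □

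**Lemma 3.** *If $\sigma(s)\le s+L_s$ and $t\ge\sigma^+(s)$ is calm, then $1-z_t(s)\le Ce^{-\gamma(t-\sigma^+(s))}$.*

**Proof:** Lemma 2 and (3) give $m_u\ge c_0:=\lambda c_1\eta^2$ for all $u\ge\sigma^+$. Let $v=\sigma^++j\le t$, and let $E$ be the event that at least $c_0j/2$ periods of $[\sigma^+,v)$ contain a sighting. The Chernoff bound and a union bound give
$$P_s(E^c)\le e^{-c_0j/8},\qquad P_\infty(E)\le2^j\bigl(N\varepsilon_s^{3/4}\bigr)^{c_0j/2}.$$
For $j\ge8/c_0$ we have $P_\infty(E)/\varepsilon_s\le(2N^{c_0/2}\varepsilon_s^{c_0/4})^j\le e^{-c_0j/8}$. By (2), $P_s(\text{selects safe in }v)\le Ce^{-c_0j/8}$ for every $j\ge0$.

An uninformed player who can revise and does not select the safe arm has a breakthrough with probability $\lambda$. Hence
$$1-z_{v+1}\le(1-\beta\lambda)(1-z_v)+Ce^{-c_0j/8}.$$
Iterating proves the claim. □

The remaining estimates use the following condition on a finite horizon $T$. Section 7 shows that it always holds.

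**(B$_T$)** $\min\{\sigma(s),T\}\le s+L_s$ for all $s$.

**Lemma 4.** *Under (B$_T$), every $t\le T$ is calm and $y_t\le\alpha^{t-1}+CL_t\varepsilon_t$. Moreover,*
$$\sum_{u=s}^ty_u\le y_s/\beta+CL_s^2\varepsilon_s\qquad\text{for }s\le t\le\min\{T,s+2L_s\}.\tag{7}$$

**Proof:** Periods 1 and 2 are calm. Suppose that $t\in[2,T]$ is calm. If $s<t-L_t$, then (B$_T$) gives $\sigma^+(s)\le s+L_s\le s+L_t$. By (1) and Lemma 3,
$$\kappa_0f_t\le C\sum_{s\le t}w_t(s)\min\{1,e^{-\gamma(t-L_t-s)}\}\le CL_t\varepsilon_t.\tag{8}$$
The same bound holds in earlier periods. Since $\varepsilon_u\le\varepsilon_te^{(t-u)/\ell_1^2}$ for $u\le t$, (4) gives the bound on $y_t$. For $t\ge t_0$ that bound is below $\varepsilon_t^{3/4}$. So $t+1$ is calm, which completes the induction. Finally, (7) follows from (4) and (8). □

The last lemma of this section says that an improvement becomes visible abruptly.

**Lemma 5.** *Assume (B$_T$) and $3t_0\le\sigma(s)\le T$. For each fixed $x\in(0,1]$ there is an integer $j(x)$, depending only on $x$ and the primitives, with $M_{\sigma(s)-j(x)}(s)\le x$. Moreover, $m_{\sigma(s)-1}(s)\ge c$.*

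**Proof:** Choose $j=j(x)$ with $(j-1)\lambda c_1x^2>\eta$. For small $\varepsilon_1$ we have $j\le t_0$. If $M_{\sigma-j}>x$, then Lemma 2 and (3) give $m_u\ge\lambda c_1x^2$ for all $u\ge\sigma-j$. This implies $M_{\sigma-1}>\eta$, a contradiction.

Taking $x=\eta/2$ shows that $m_u\ge\eta/(2j(\eta/2))$ for some $u\in[s,\sigma)$. Now apply (3). □

## 6 Perpetual Experimentation

**Theorem 1.** *Assume A1 to A3. There are constants $\bar\varepsilon,c,C>0$, depending only on the primitives, such that if $\varepsilon_1\le\bar\varepsilon$, then in every equilibrium and every period $t$,*
$$c\,\varepsilon_t\,\ell_t^{-5}\ \le\ y_t\ \le\ \alpha^{t-1}+C\,\varepsilon_t\,\ell_t.$$
*A player's expected total time on the bad risky arm, $\sum_t\Pr(\tau>t)\,y_t$, is at most $C$.*

Here we prove the lower bound under (B$_T$). Section 7 completes the proof. The idea is that inertia makes improvements at consecutive dates start from comparable numbers of users, and they stay comparable as they spread. So at any time some date is neither already visible nor negligible. That date makes a sighting convincing whenever false alarms are too rare.

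**Lemma 6.** *Under (B$_T$), $y_t\ge\alpha^2b_t$ for all $t\le T$, where $b_t=\varepsilon_tL_t^{-5}$.*

**Proof:** In Steps 1 and 2, fix $u<T$ with $y_u\le b_u$ and write $L=L_u$. Note that $u\ge2$.

*Step 1. There is $s'\in(u-L,u]$ with $M_u(s')\le L^{-2}$ and $m_u(s')\ge cL^{-4}$.*

If $u>L$, then $M_u(u-L)>\eta$ by (B$_T$). If $u\le L$, then $M_u(1)\ge y_1$. So there is a largest $s<u$ with $M_u(s)>L^{-2}$, and $s\ge u-L$. Let $s'=s+1$, so that $M_u(s')\le L^{-2}$. Let $v<u$ be the first period with $M_{v+1}(s)>L^{-2}$. Define
$$K_t=\max_{s\le i\le t}\frac{m_i(s)}{m_i(s')},$$
so that $K_s=1$. For $s<t\le v$, divide the players on the risky arm in period $t$, when $\tau=s$, into three groups.

(a) Those who used it in period $s$ have mass at most $y_s$. By (3) and (4), $y_s\le m_t(s')/(\alpha\lambda)$.

(b) Those with two or more sightings in $[s,t)$ have mass at most $(NM_t(s))^2$. This is at most $N^2m_t(s)/(\lambda L)$, since $M_t(s)\le L^{-2}$ and $M_t(s)\le Lm_t(s)/\lambda$.

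(c) For the others, outcomes have the same likelihood under $s$ and $s'$. Their histories therefore satisfy $P_s(h)\le K_{t-1}(1-NL^{-2})^{-1}P_{s'}(h)$.

Together these give $K_t\le(1+C/L)(K_{t-1}+C)$, so $K_v\le CL$. Some $t\in[s,v]$ has $m_t(s)>L^{-3}$. By (3) and (4), $m_u(s')\ge\alpha\lambda\,m_t(s')\ge cL^{-4}$.

*Step 2. A sighting in period $u$ is imitated.*

Let $t\in\{u+1,u+2\}$ with $t\le T$. Since $y_{s'}\le L^{-2}$, (7) and (6) show that $Y_t(s')$ and $M_t(s')$ are $o(1)$. Let $E_{u,t}$ be the event that the player is on the safe arm throughout $[s',t)$, has exactly one sighting in $[s',t)$, has it in period $u$, and gets her first revision after $u$ in period $t$. Then
$$P_\infty(E_{u,t})\ge(1-o(1))\,\alpha^{t-u-1}\beta\,y_u.$$
By (5), her odds on this event are at least $\varepsilon_{s'}m_u(s')/(2y_u)\ge cL>\kappa_1$. So she selects the risky arm in period $t$.

*Step 3. Induction.*

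The claim holds for $t\le2$, and $b_t$ is nonincreasing. Let $3\le t\le T$. If $y_{t-1}>b_{t-1}$ or $y_{t-2}>b_{t-2}$, the claim follows from (4). Otherwise Step 2 applies to the disjoint events $E_{t-1,t}$ and $E_{t-2,t}$, and
$$y_t\ge\alpha y_{t-1}+(1-o(1))\,\beta\,(y_{t-1}+\alpha y_{t-2})\ge\min\{y_{t-1},y_{t-2}\}\ge\alpha^2b_t.$$
The middle inequality holds because $\alpha+\beta+\alpha\beta>1$. □

## 7 Rediscovery

**Theorem 2.** *Assume A1 to A3. There are constants $\bar\varepsilon,\gamma,C>0$, depending only on the primitives, such that if $\varepsilon_1\le\bar\varepsilon$, then in every equilibrium and for every finite date $s$,*
$$D(s)\le C\ell_s,\qquad 1-m_t(s)\le Ce^{-\gamma(t-s-C\ell_s)}\quad\text{for all }t\ge s.$$

The proof counts the periods in which sightings are imitated. Such periods multiply the number of informed players behind every hidden improvement. So there can be only $O(\ell_s)$ of them while $s$ is hidden. On the other hand, false alarms die out exponentially fast when such periods are scarce, which Lemma 6 forbids.

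Suppose, for a contradiction, that $\sigma(s)>s+L_s$ for some $s$, and let $s^*$ be the first such date. Write $\varepsilon=\varepsilon_{s^*}$, $\ell=\ell_{s^*}$, $L=L_{s^*}$ and
$$T=s^*+L,\qquad a_0=s^*+\lceil L/2\rceil\ge4t_0.$$
Then (B$_T$) holds, and $s^*$ is hidden throughout $[s^*,T]$.

Let $s$ be hidden in some period $t\in[a_0,T]$. Then $t-s\le L$. Also $y_s=o(1)$: this follows from Lemma 4 if $s\ge t_0$, and from $\eta\ge M_t(s)\ge\lambda t_0y_s$ otherwise. Using (7), we obtain for every such $s$
$$\varepsilon_s\le2\varepsilon,\qquad w_T(s)\le2\varepsilon_s,\qquad \sum_{u=s}^Ty_u=o(1).\tag{9}$$
In particular, (5) and (6) apply to these dates.

We use an even integer $k$ and a number $q\in(0,\beta/2)$. Both depend only on the primitives and are chosen in the Appendix. Let $I=[a_0,T-k]$. For $u\in I$, let $s_u$ be the earliest date that is hidden in period $u$. A player is *unexposed* in period $u$ if she is on the safe arm throughout $[s_u,u]$ and has no sighting in $[s_u,u)$. By (9), this has $P_\infty$-probability $1-o(1)$.

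Let $A_u$ be the event that the player is unexposed in period $u$, has exactly one sighting in period $u$, and next uses the risky arm in some period $t\in(u,u+k]$, with no sighting in $(u,t)$. Call $u$ *active* if $P_\infty(A_u)\ge qy_u$. Define
$$W_t=\sum_{s\text{ hidden in }t}\varepsilon_s\,m_t(s),\qquad V_t=\sum_{s\text{ hidden in }t}\varepsilon_s\,M_t(s).$$
Note that $W_t>0$, because the date $t$ is hidden in period $t$.

**Lemma 7.** *Let $u\in I$.*

*(i) If $u$ is active and $s$ is hidden in periods $u$ and $u+k$, then $z_{u+k+1}(s)\ge(1+\lambda q/2)\,z_{u+1}(s)$.*

*(ii) If $u$ is inactive, then $W_u\le2\kappa_1y_u$.*

**Proof:** (i) By (5), $P_s(A_u)\ge qm_u/2$, and $m_u\ge z_{u+1}$. A player in $A_u$ is uninformed until she enters the risky arm. She then has a breakthrough with probability $\lambda$.

(ii) Consider the players who are unexposed in period $u$, have one sighting in that period, and can revise in period $u+1$. Their $P_\infty$-mass is at least $(1-o(1))\beta y_u>qy_u$. So a positive mass of them selects the safe arm, and their odds are at most $\kappa_1$. By (6), $NM_{u+1}(s)\le1/2$ for each $s$ hidden in period $u$. By (5), their odds are at least $W_u/(2y_u)$. □

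False alarms can be fed by current users, by improvements that would just have become visible, and by earlier sightings not yet acted on. We track all three with
$$X_t=\sum_{s:\,\sigma(s)\le t}w_t(s)\,e^{-\gamma(t-\sigma^+(s))},\qquad U_t=y_t+X_t,\qquad \Phi_t=U_t+V_t,$$
where $\gamma$ is the constant of Lemma 3. The next lemma is proved in the Appendix.

**Lemma 8.** *(i) On $[a_0,T]$ we have $\varepsilon^2\le\Phi_t\le2$, and $\Phi_{t+1}\le C\Phi_t$ if $t<T$.*

*(ii) Suppose that every period of $[a,b]\subseteq I$ is inactive and $b-a\ge4k$. Let $t^\circ=\lfloor(a+b)/2\rfloor$. Then*
$$\Phi_b\le C\,(1+V_{t^\circ}/W_{t^\circ})\,e^{-c(b-a)}\,\Phi_a.$$

**Proof of Theorems 1 and 2:** Let $u_1$ be the first active period in $I$, and let $u_{i+1}$ be the first active period that is at least $u_i+k$. This gives $u_1<\dots<u_n$, possibly with $n=0$. Put $\vartheta=(1+\lambda q/2)^{-1}$. By Lemma 6, $z_{s^*+1}(s^*)=\lambda y_{s^*}\ge\varepsilon^2$. Lemma 7(i), applied to $s^*$, gives $\vartheta^{-n}\varepsilon^2\le1$. Hence
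$$n+1\le C\ell.\tag{10}$$

Set $u_0=a_0$ and $u_{n+1}=T-k$. For $0\le i\le n$, let
$$d_i=u_{i+1}-u_i,\qquad \Gamma_i=1+L\vartheta^i+\sum_{j=0}^id_j\vartheta^{i-j}.$$
Then $\sum_id_i\ge L/3$ and $\sum_i\Gamma_i\le CL$. We claim that
$$\Phi_{u_{i+1}}\le C\,\Gamma_i\,e^{-cd_i}\,\Phi_{u_i}.\tag{11}$$

If $d_i\le5k$, this follows from Lemma 8(i). Otherwise apply Lemma 8(ii) to $[u_i+k,u_{i+1}-1]$, and use Lemma 8(i) for the remaining $k+1$ steps. It suffices to show that $V_{t^\circ}\le\Gamma_iW_{t^\circ}/\lambda$.

Let $s$ be hidden in period $t^\circ$ and let $u\in[s,t^\circ)$. If $u\in(u_j,u_{j+1}]$, then Lemma 7(i) applies at $u_{j+1},\dots,u_i$. With (3), this gives
$$\lambda m_u\le z_{u+1}\le\vartheta^{i-j}z_{t^\circ}\le\vartheta^{i-j}m_{t^\circ}.$$
For the at most $L$ periods $u\le u_0$, the same holds with the factor $\vartheta^i$. Summing over $u$ gives $M_{t^\circ}(s)\le\Gamma_im_{t^\circ}(s)/\lambda$, which proves (11).

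Multiply the inequalities (11) and use the bounds on $\Phi$ in Lemma 8(i). This yields
$$cL/3\le2\ell+C(n+1)+\sum_i\log\Gamma_i.$$
For any $\zeta\in(0,1)$ we have $\log\Gamma_i\le\zeta\Gamma_i+\log(1/\zeta)$. Choose a constant $\zeta$ with $\zeta\sum_i\Gamma_i\le cL/6$. Then (10) gives $L\le C\ell$, with $C$ independent of $\Lambda$. For $\Lambda>C$ this is a contradiction.

So $\sigma(s)\le s+L_s$ for all $s$, and (B$_T$) holds for all $T$. By Lemma 4, every period is calm. Since $m_t\ge z_t$ and $\sigma^+(s)\le s+L_s$, Lemma 3 gives Theorem 2. Lemmas 4 and 6 give the two bounds on $y_t$ in Theorem 1.

For the last claim of Theorem 1, (1) and (3) give
$$\kappa_0\lambda\sum_{t\ge2}\Pr(\tau>t)f_t\le\sum_{s<\infty}\Pr(\tau=s)\sum_{t\ge s}\bigl(z_{t+1}(s)-z_t(s)\bigr)\le1.$$
By (4), $\sum_t\Pr(\tau>t)y_t\le\beta^{-1}\bigl(1+1/(\kappa_0\lambda)\bigr)$. □

## 8 Discussion

**1. Efficiency.** A player's expected number of periods on the inferior arm is
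$$\mathcal L=\sum_t\Pr(\tau>t)\,y_t+\sum_{s<\infty}\Pr(\tau=s)\,D(s).$$
We compare equilibrium with a planner who dictates strategies, subject to the same inertia and the same observation of actions.

**Theorem 3.** *Assume A1 and A2, and let the hazard rate be a constant $\varepsilon$ that is small given the primitives. Every equilibrium has $\mathcal L\le C\log(1/\varepsilon)$, where $C$ depends only on the primitives. Every strategy profile has*
$$\mathcal L\ge\frac{\log(1/\varepsilon)}{5\log(5/\alpha)}.$$

**Proof:** The first claim follows from Theorems 1 and 2. For the second, let $K=5/\alpha$ and $\xi=\sqrt\varepsilon$. Let $J$ be the largest integer with $2N^2\xi K^J\le1$. Call a date $s$ *sparse* if $y_t\le\xi$ throughout $[s,s+J]$.

For a sparse $s$, we show by induction that $m_t(s)\le K^{t-s}y_t$ on $[s,s+J]$. This holds at $t=s$. If it holds before $t$, then (4) gives
$$M_t\le K^{t-s}y_t\sum_{i\ge1}(\alpha K)^{-i}=K^{t-s}y_t/4.$$
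In particular $N^2M_t\le1$, and also $NY_t\le1/2$. A player on the risky arm in period $t$ has used it in $[s,t)$, or has had two sightings there, or has a history covered by (5) with at most one sighting. So
$$m_t\le M_t+(NM_t)^2+2K^{t-s-1}y_t\le K^{t-s}y_t.$$
It follows that $m_t(s)\le1/2$ on $[s,s+J]$, and so $D(s)\ge(J+1)/2$.

We may assume $\mathcal L\le\log(1/\varepsilon)$. Since $\Pr(\tau=s)\le2\varepsilon\Pr(\tau>t)$ for $t\in[s,s+J]$,
$$\Pr(\tau\text{ is not sparse})\le\frac{2\varepsilon(J+1)}{\xi}\sum_t\Pr(\tau>t)\,y_t=o(1).$$
Hence $\mathcal L\ge(1-o(1))\log(1/\varepsilon)/(4\log K)$. □

Camargo asks how the sample size affects the speed of learning. In our setting, one observation per period already gives the optimal order. Larger samples cannot drive the coefficient on $\log(1/\varepsilon)$ to zero, since the coefficient in the lower bound does not depend on $N$.

**2. The role of A2.** Observation and inertia are both needed.

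**Proposition 1.** *Suppose that $N=0$ or $\alpha=0$, that A1 and A3 hold, and that $\varepsilon_1$ is small. There is $p_0>0$, depending only on the primitives, such that in every equilibrium $m_t(s)\le\alpha$ for all $s\ge2$ and all $t\ge2$ with $\Pr(\tau\le t)\le p_0$.*

**Proof:** Let $\tau\ge2$. Observations of others in period 1 are uninformative. Consider a player who has been on the safe arm without a sighting from period 2 on. If $N=0$, her likelihood ratio $P_s(h)/P_\infty(h)$ is one for $s\ge2$ and at most a constant $C$ for $s=1$. If $\alpha=0$, the same holds as long as nobody has used the risky arm after period 1 in any state $\tau\ge2$.

Her odds are then at most $C\Pr(\tau\le t)/\Pr(\tau>t)$, which is below $\kappa_0$ if $p_0$ is small. By induction on $t$, everyone who can revise in period 2 stays on the safe arm while $\Pr(\tau\le t)\le p_0$. □

In these cases $\mathcal L\ge c/\varepsilon$ when the hazard rate is constant. If $\sum_t\varepsilon_t\le p_0$, then $D(s)=\infty$ for every $s\ge2$.

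**3. Behavior.** The proofs use optimality only through the two thresholds of Lemma 1. Behavior between the thresholds is arbitrary. Theorems 1 and 2 therefore also hold for myopic players, and for discount factors that differ across players but are bounded away from one. They hold for heterogeneous priors whose densities with respect to a prior satisfying our assumptions are uniformly bounded above and away from zero. The constants then depend on those bounds as well.

## 9 Existence

**Proposition 2.** *A symmetric equilibrium exists.*

**Proof:** Pure strategies form a compact metrizable space, so mixed strategies form a compact convex set. So do the arrays $m$ with entries in $[0,1]$ and $m_t(s)=m_t(\infty)$ for $t\le s$.

Let $\Psi(\mu,m)$ be the array of probabilities of using the risky arm for a player who follows the mixed strategy $\mu$ and samples from $m$. Play in the first $t$ periods involves finitely many histories and finitely many distinct entries of $m$. Hence $\Psi$ is continuous. By discounting, the player's payoff is continuous too, and it is affine in $\mu$.

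The best-reply correspondence $\mathrm{BR}$ thus has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem, $(\mu,m)\mapsto\mathrm{BR}(m)\times\{\Psi(\mu,m)\}$ has a fixed point. Give every player a behavior strategy equivalent to its first coordinate. □

## 10 Conclusion

With breakthroughs and a little inertia, a society that observes only actions keeps testing an arm that it has rejected. When an improvement is rare, false alarms occur at about its hazard rate. This is enough to find the improvement in logarithmic time in every equilibrium, without diverse priors or a designer.

The analysis covers a continuum of players, one risky arm and one change. Breakthroughs enter through (3), which ensures that an improved arm keeps the users it has convinced. We do not know whether the logarithmic bound holds when every outcome is inconclusive. Nor do we know whether it holds when the arm can also deteriorate unobserved. In that case players would be uncertain about the rate of false alarms itself.

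## Appendix: Proof of Lemma 8

**Part (i).** Lemma 6 gives $U_t\ge y_t\ge\varepsilon^{3/2}$ on $[a_0,T]$. The sum in (8) bounds $X_t$, so $X_t=o(1)$. By (9), the weights $\varepsilon_s$ of the dates hidden in period $t$ sum to at most $CL\varepsilon$. So $V_t=o(1)$ and $\Phi_t\le2$.

A date with $\sigma(s)=t+1$ is hidden in period $t$, and $m_t(s)\ge c$ by Lemma 5. Hence, for $a_0\le t<T$,
$$\sum_{s:\,\sigma(s)=t+1}\varepsilon_s\le CW_t,\qquad X_{t+1}\le e^{-\gamma/2}X_t+CW_t,\qquad V_{t+1}\le V_t+W_t.\tag{A.1}$$
By (6), $W_t\le(N+1)V_t+o(1)\,y_t$ on $[a_0,T]$. So $X_{t+1}+V_{t+1}\le C\Phi_t$. By (1), (9) and Lemma 3,
$$\kappa_0f_{t+1}\le CX_{t+1}+2W_{t+1}\le C\Phi_t+o(1)\,y_{t+1}.$$
Now (4) gives $y_{t+1}\le C\Phi_t$, which proves (i).

**Part (ii).** In Steps 1 and 2, let $a+k\le t_1\le t_2\le b$. Sums without limits run over $t\in[t_1,t_2]$.

*Step 1. Selections with no recent sighting.*

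Let $\tilde f_t$ be the $P_\infty$-probability of selecting the risky arm in period $t$ with no sighting in $[t-k,t)$. For $t\ge s$, let $\pi_t(s)$ be the $P_s$-probability of being uninformed and on the risky arm in period $t$ with no sighting in $[t-k,t)$. Set $\pi_t(s)=0$ for $t<s$. By (1),
$$\kappa_0\tilde f_t\le\sum_{s\le t}w_t(s)\,\pi_t(s).$$
Note that $\lambda\pi_t(s)$ is the probability of a first breakthrough in period $t$ with no sighting in $[t-k,t)$. We divide the dates $s\le t_2$ into three classes.

(a) Let $\sigma(s)\le t_1$. Then $\lambda\sum\pi_t(s)\le1-z_{t_1}(s)$ and $w_t(s)\le2w_{t_1}(s)$. By Lemma 3, these dates contribute at most $CX_{t_1}$.

(b) Let $\sigma(s)>t_2$. Then $\lambda\sum\pi_t(s)\le z_{t_2+1}(s)\le m_{t_2}(s)$. By (9), these dates contribute at most $2W_{t_2}/\lambda$.

(c) Let $t_1<\sigma=\sigma(s)\le t_2$. By Lemma 3, the periods $t\ge\sigma+k/2$ contribute at most $Ce^{-\gamma k/2}$ to $\lambda\sum\pi_t(s)$.

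A player counted in an earlier period $t$ either had a sighting in $[s,\sigma-k/2)$ or had none in $[s,t)$. The first case has probability at most $NM_{\sigma-k/2}(s)$, which Lemma 5 makes arbitrarily small for large $k$. In the second case, apply (5) at her first use of the risky arm from period $s$ on. This case has total probability at most $2\sum_{u=s}^Ty_u=o(1)$.

So for any fixed $\rho>0$ we have $\sum\pi_t(s)\le\rho$ once $k$ is large and $\varepsilon_1$ is small. By (A.1), these dates contribute at most $C\rho\sum W_t$, with $C$ independent of $k$.

By Lemma 7(ii), $W_t\le2\kappa_1y_t$ on $[a,b]$. We can therefore fix an even $k$ so large that
$$\sum\tilde f_t\le CX_{t_1}+\frac{2}{\lambda\kappa_0}W_{t_2}+\frac\beta4\sum y_t
\qquad\text{and}\qquad
\Bigl(1-\frac1{2C_0}\Bigr)^k\le\frac1{8C_0(N+1)}.\tag{A.2}$$
Then set $q=\min\{\beta/(8k),\,1/(32C_0)\}$.

*Step 2. Total use of the bad arm.*

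Suppose that a player selects the risky arm in period $t$ and had a sighting in period $u\in[t-k,t)$. Then she is in $A_u$, or was not unexposed in period $u$, or had another sighting in $[u,t)$. Samples are independent of the past, so the last two cases have $P_\infty$-probability $o(1)\,y_u$. Since $u$ is inactive,
$$f_t\le\tilde f_t+2q\sum_{u=t-k}^{t-1}y_u.$$
By (4), $\beta\sum y_t\le y_{t_1}+\sum f_t$, and $y_u\le\alpha^{-k}y_{t_1}$ for $u\in[t_1-k,t_1]$. Combining these with (A.2) and $2qk\le\beta/4$ gives
$$\sum y_t\le CU_{t_1}+\frac{4}{\beta\lambda\kappa_0}W_{t_2}.$$
Lemma 7(ii) and (A.1) then yield, for a constant $C_1$,
$$\sum W_t\le C_1U_{t_1}+C_0W_{t_2},\qquad \sum U_t\le C\,(U_{t_1}+W_{t_2}).\tag{A.3}$$

*Step 3. Removing the term at the right endpoint.*

Fix $t_1\in[a+k,b-k]$ and let $S_t=\sum_{u=t_1}^tW_u$. We show that $S_{b-k}\le C\Phi_{t_1}$.

Let $s$ be hidden in period $b$, and write $\Delta=M_b(s)-M_{b-k}(s)\le\eta$. Consider the players on the risky arm in period $b$ when $\tau=s$. Those who used it or had a sighting in $[s,b-k)$ have mass at most $(N+1)M_{b-k}(s)$. For each of the others, let $t'\in[b-k,b]$ be her first use from period $s$ on, and count her sightings in $[s,t')$.

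- Those with none have mass at most $2\sum_{t'=b-k}^by_{t'}\le CL\varepsilon$, by (5) and Lemma 4.
- Those with exactly one, in period $u$, are in $A_u$ or were not unexposed in period $u$. Their $P_\infty$-mass is at most $2qy_u$. By (5), their $P_s$-mass is at most $4qm_u(s)$.
- Those with two or more have mass at most $(N\Delta)^2\le N^2\eta\Delta$.

Since $4q+N^2\eta\le1/(4C_0)$,
$$m_b(s)\le(N+1)M_{b-k}(s)+\frac{\Delta}{4C_0}+CL\varepsilon.$$
Multiply by $\varepsilon_s$ and sum over the dates hidden in period $b$. The last terms add up to at most $CL^2\varepsilon^2\le\varepsilon^{3/2}\le U_{t_1}$. Therefore
$$W_b\le(N+1)(\Phi_{t_1}+S_{b-k})+\frac{S_b}{4C_0}.\tag{A.4}$$

If $S_{b-k}\le2C_1U_{t_1}$, we are done. Otherwise (A.3) gives $W_t\ge S_t/(2C_0)$ for every $t\in[b-k,b]$. Then $S_{t-1}\le(1-1/(2C_0))S_t$ for $t\in(b-k,b]$, and (A.2) gives $(N+1)S_{b-k}\le S_b/(8C_0)$. Substituting in (A.4),
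$$\frac{S_b}{2C_0}\le(N+1)\Phi_{t_1}+\frac{3S_b}{8C_0}.$$
So $S_{b-k}\le S_b\le C\Phi_{t_1}$ in this case too.

Since $W_{b-k}\le S_{b-k}$, (A.3) and (A.1) now give
$$\sum_{t=t_1}^{b-k}U_t\le C\Phi_{t_1},\qquad \Phi_{b-k}\le C\Phi_{t_1}\qquad\text{for all }t_1\in[a+k,b-k].\tag{A.5}$$

*Step 4. Decay.*

For $0\le i\le\lfloor(b-a)/2\rfloor-k$, let $H_i=\sum_{|t-t^\circ|\le i}U_t$. Since $W_t\le2\kappa_1U_t$, (A.3) gives, for $i\ge1$,
$$H_i\le C\,(U_{t^\circ-i}+U_{t^\circ+i})=C\,(H_i-H_{i-1}).$$
So $H_{i-1}\le(1-1/C)H_i$. By (A.5), every $H_i$ is at most $C\Phi_{a+k}$. Hence
$$U_{t^\circ}=H_0\le Ce^{-c(b-a)}\Phi_{a+k}.$$
Using $W_{t^\circ}\le2\kappa_1U_{t^\circ}$ once more, $\Phi_{t^\circ}\le C(1+V_{t^\circ}/W_{t^\circ})U_{t^\circ}$. Finally, (A.5) gives $\Phi_{b-k}\le C\Phi_{t^\circ}$, and part (i) gives $\Phi_b\le C\Phi_{b-k}$ and $\Phi_{a+k}\le C\Phi_a$. Together these prove (ii). □
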